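# How many samples are needed to train a deep network that is rarely wrong?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample complexity of neural networks is usually measured in mean squared error, which says little about how often a trained network fails. We ask how many samples make the error at most $\epsilon$ on all but a $\delta$-fraction of the inputs. For the $\ell_1$-constrained ReLU networks with Gaussian inputs of Golestaneh, Taheri and Lederer, we determine this number up to logarithmic factors. In every fixed dimension $d\ge3$, the answer for deep networks has three regimes, and in two of them it is polynomially larger than for shallow networks. As a result, depth changes the exponent of the minimax $L_p$ rate exactly when $4-6/(d+2)<p<d+3$. This range never contains $p=2$ and always contains $p=4$. A single neuron in the second hidden layer produces the entire effect.

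## 1 Introduction

A predictor with a small average error can still fail on a sizable group of inputs. It is therefore natural to ask how much data is needed to make such failures rare, and whether the answer depends on the depth of the network.

Statistical theory for norm-constrained networks has concentrated on the squared error. Barron & Klusowski (2018) and Taheri et al. (2021) prove upper bounds of order $n^{-1/2}$, up to logarithms, in the sample size $n$. Building on Klusowski & Barron (2017), Golestaneh et al. (2025) give a lower bound of that order for deep ReLU networks with entrywise $\ell_1$ constraints in high dimensions. They conclude that accuracy $\epsilon$ takes about $\epsilon^{-4}$ samples. Their hard instances, however, compute shallow functions, so their bound does not tell us whether deep networks are harder to learn than shallow ones.

We show that they are harder, and that the difference lies in the **tail of the error**. In their class, depth does not increase the entropy exponent. It does allow a network to pack all of its degrees of freedom into a set of small probability, where few samples fall.

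**Technical contributions:**

1. We find the number of samples needed for accuracy $\epsilon$ outside a $\delta$-fraction of the inputs, for every depth $L\ge2$ and every fixed dimension $d\ge3$ (Theorem 2.1).
2. We deduce the minimax $L_p$ rates of deep networks and identify exactly the values of $p$ for which depth matters (Theorem 2.3).
3. In the high-dimensional regime of Golestaneh et al., we extend their $\epsilon^{-4}$ law to $\epsilon^{-4}\delta^{-1}$ (Theorem 2.4).

**Broader implication:** two network classes can have the same learning-curve exponent in mean squared error and still need very different amounts of data to become reliable.

**Other related works:** For shallow networks in fixed dimension, the $L_2$ entropy and the $L_2$ minimax exponent are known (Siegel & Xu, 2024; Parhi & Nowak, 2023). Berner et al. (2023) show that uniform accuracy can require exponentially many point evaluations. A change of the minimax exponent at one critical value of $p$ is classical for Sobolev and Besov balls (Donoho et al., 1995; Nemirovski, 2000). Deep networks turn out to have two critical values.

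Several other kinds of depth separation are known for norm-constrained networks. Ongie et al. (2020) show that the pyramid $(1-\|x\|_1)_+$ has finite norm with two hidden layers but not with one, and our hard instances are arrays of such pyramids. Parkinson et al. (2024) compare shallow and deep learners on common targets as the dimension grows. Nakhleh & Nowak (2026) ask how depth affects the entropy of variation balls. Maiale (2026) shows that it increases the $L_2$ entropy when only the row sums of the weight matrices are bounded. That mechanism is unavailable under entrywise constraints (Lemma A.5). We know of no earlier sharp tail or $L_p$ rates, $2<p<\infty$, for deep norm-constrained networks.

**Organisation:** Section 2 states the results. Section 3 gives the main lemmas, and Section 4 derives the results from them. Section 5 concludes. The Appendix states the cited tools and proves the lemmas.

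## 2 Problem formulation and main results

We use the model of Golestaneh et al. (2025). We observe
$$y_i=f^*(x_i)+u_i,\qquad i=1,\dots,n,$$
where the $x_i\sim\gamma:=\mathcal N(0,I_d)$ and the $u_i\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, are all independent. The unknown function is a network with $L$ hidden layers of arbitrary finite widths,
$$f^*(x)=W^L\big(\cdots(W^1(W^0x)_+)_+\cdots\big)_+ .$$
Each row of $W^0$ has $\ell_1$-norm at most one, and $\sum_{l=1}^L\|W^l\|_1\le v_s$, where $\|\cdot\|_1$ sums the absolute values of all entries.

By rescaling the layers, the last constraint gives the same functions as $\prod_{l=1}^L\|W^l\|_1\le V:=(v_s/L)^L$. We write $\mathcal F_L$ for the class with $V=1$, so that $f^*\in V\mathcal F_L$.

Let $n_L(\epsilon,\delta)$ be the smallest $n$ for which some estimator $\hat f$ satisfies
$$\sup_{f^*\in V\mathcal F_L}\mathbb P\big(|\hat f(x)-f^*(x)|>\epsilon\big)\le\delta .$$
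The probability is over the training data and a new input $x\sim\gamma$. Throughout, we set
$$k:=d-1,\qquad \alpha:=\frac{2k}{k+3},\qquad \ell:=\log\frac d{\epsilon\delta}.$$
Unless stated otherwise, $c,C>0$ denote constants that depend only on $d,L,V,\sigma$ and may change from line to line.

**Theorem 2.1 (Sample complexity of deep networks).** *Let $d\ge3$ and $L\ge2$, and define*
$$N_{\rm deep}(\epsilon,\delta):=\frac1{\epsilon^2}\min\Big\{\frac1{\epsilon^{\alpha}\delta},\ \frac1{\sqrt{\epsilon^k\delta}},\ \frac1{\epsilon^k}\Big\}.$$
*For all $\epsilon,\delta\in(0,c]$,*
$$c\,N_{\rm deep}(\epsilon,\delta)\le n_L(\epsilon,\delta)\le C\ell^C N_{\rm deep}(\epsilon,\delta).$$
*The lower bound holds even if every hidden layer after the first has one neuron.*

The three terms have simple meanings.

- For $\delta\ge\epsilon^{k-2\alpha}$, all $\epsilon^{-\alpha}$ degrees of freedom of the class fit into a set of probability $\delta$.
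- For $\epsilon^k\le\delta\le\epsilon^{k-2\alpha}$, the bounded total curvature of the networks lets only $\sqrt{\delta/\epsilon^k}$ of them fit.
- For smaller $\delta$, the task is as hard as estimating a Lipschitz function on the sphere uniformly.

To isolate the effect of depth, we need the shallow case for comparison.

**Proposition 2.2 (Shallow benchmark).** *For $d\ge3$ and $L=1$, the same two bounds hold with $N_{\rm deep}$ replaced by*
$$N_{\rm shallow}(\epsilon,\delta):=\frac1{\epsilon^2}\min\Big\{\frac1{\epsilon^{\alpha}\delta^{(k+1)/(k+3)}},\ \frac1{\epsilon^k}\Big\}.$$

If $\delta=\epsilon^b$ with $0<b<k$, then $N_{\rm deep}/N_{\rm shallow}$ is a positive power of $1/\epsilon$. The largest such power is $2k(k-1)/(k+3)^2$, which tends to $2$ as the dimension grows.

**Theorem 2.3 (Depth separation in $L_p$).** *Let $d\ge3$ and $1\le p<\infty$. For $n\ge2$, and with constants that also depend on $p$,*
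$$c\,n^{-r}\le\inf_{\hat f}\sup_{f^*\in V\mathcal F_L}\Big(\mathbb E\|\hat f-f^*\|_{L_p(\gamma)}^p\Big)^{1/p}\le C(\log n)^Cn^{-r},$$
*where, for $L\ge2$,*
$$r=\min\Big\{\frac1{2+\alpha},\ \frac{p+k-2\alpha}{p(k+2-\alpha)},\ \frac{p+k}{p(k+2)}\Big\}.$$
*For $L=1$, the middle term is omitted. The deep exponent is therefore strictly smaller than the shallow one if and only if*
$$4-\frac6{d+2}<p<d+3 .$$

For example, $d=3$ and $p=4$ give $r=11/32$ for deep networks and $r=5/14$ for shallow ones.

For $p=2$, the squared risk has exponent $(d+2)/(2d+1)>1/2$ at every depth. The $n^{-1/2}$ bound of Golestaneh et al. concerns a different regime, because their packing needs $d$ to be at least of order $(V/\epsilon)^2$. Our last result covers that regime.

**Theorem 2.4 (High dimensions).** *Let $L\ge2$. There are $c,C>0$, depending only on $L,V,\sigma$, such that if $\delta\le c$, $\epsilon\log^2(1/\delta)\le c$ and $d\ge(V/\epsilon)^2$, then*
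$$\frac{c}{\epsilon^4\delta\log^4(1/\delta)}\le n_L(\epsilon,\delta)\le\frac{C\ell^C}{\epsilon^4\delta}.$$

## 3 Technical results

Dividing the outputs by $V$, we assume from now on that $V=1$. Every $f\in\mathcal F_L$ then satisfies $|f(x)|\le\|x\|_\infty$. We write $a\lesssim b$ for $a\le C\ell^Cb$, and we set
$$\langle f,\varphi\rangle_\gamma:=\int f\varphi\,d\gamma,\qquad\|\varphi\|_*^2:=\int(1+\|x\|_\infty^2)\varphi^2\,d\gamma .$$

Our estimator matches finitely many linear statistics of the data, as in Yatracos (1985) and Nemirovski (2000). The work lies in choosing the statistics.

**Definition 3.1 (Detector).** A finite set $\mathcal T$ of functions with $0<\|\varphi\|_*<\infty$ is an *$(\epsilon,\delta)$-detector of price $N$* if, for every $e\in\mathcal F_L-\mathcal F_L$ with $\gamma(|e|>\epsilon)\ge\delta$, some $\varphi\in\mathcal T$ satisfies
$$\langle e,\varphi\rangle_\gamma^2\ge\frac{\log(3|\mathcal T|)}N\,\|\varphi\|_*^2 .$$

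**Lemma 3.2 (From detectors to estimators).** *Let $\mathcal T_j$ be an $(\epsilon_j,\delta_j)$-detector of price $N_j$ for $j=1,\dots,J$, and let $\eta\in(0,1)$. There is an estimator $\hat f\in\mathcal F_L$ such that, with probability at least $1-\eta$,*
$$\gamma(|\hat f-f^*|>\epsilon_j)<\delta_j\quad\text{for all $j$ with }n\ge CN_j\log(3J/\eta).$$
*Here $C$ depends only on $\sigma$.*

**Lemma 3.3 (Three detectors).** *For $d\ge3$ and $\epsilon,\delta\le1/2$, there are $(\epsilon,\delta)$-detectors with the following prices:*

*(a) $N\lesssim\epsilon^{-2-\alpha}\delta^{-1}$, and also $N\lesssim\epsilon^{-4}\delta^{-1}$ with constants independent of $d$;*

*(b) $N\lesssim\epsilon^{-2}\min\{(\epsilon^k\delta)^{-1/2},\epsilon^{-k}\}$;*

*(c) $N\lesssim\epsilon^{-2-\alpha}\delta^{-(k+1)/(k+3)}$, provided that $L=1$ and $\delta\ge\epsilon^k$.*

For the lower bounds, let $\overline{\mathcal F}_L$ be the closure of $\mathcal F_L$ under uniform convergence on the unit sphere. Write $z=(x_1,\dots,x_k)/x_d$. For a function $\chi$ on $\mathbb R^k$, a height $t>0$, a width $\rho>0$ and centres $z_1,\dots,z_M$, consider
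$$f_\omega(x)=t|x_d|\sum_{i=1}^M\omega_i\,\chi\Big(\frac{z-z_i}\rho\Big),\qquad\omega\in\{0,1\}^M .$$
We call this family a *$(t,\rho,M)$-array* if the bumps have disjoint supports inside $[0,2]^k$.

We use two profiles $\chi$. One is the pyramid $(1-\|z\|_1)_+$. The other is a fixed smooth function $\beta:\mathbb R^k\to[0,1]$ that equals one on $[-1/4,1/4]^k$ and has support in $(-1/2,1/2)^k$.

**Lemma 3.4 (Arrays inside the network classes).** *There is $c_0>0$ such that the following holds for all $m\in\mathbb N$ and $0<\varrho\le1/4$. The class $\overline{\mathcal F}_L$ contains a $(t,\varrho/m,m^k)$-array if either*

*(a) $L\ge2$, $\ tm^{k/\alpha}\le c_0$ and $tm^2\le c_0\varrho$; or*

*(b) $L=1$ and $tm^{k/\alpha}\le c_0\varrho$.*

*In (a), one neuron suffices in each hidden layer after the first.*

**Lemma 3.5 (Arrays are hard to learn).** *There is $C_0$ such that, if $\overline{\mathcal F}_L$ contains a $(5\epsilon,\rho,M)$-array with $M\rho^k\ge C_0\delta$, then $n_L(\epsilon,\delta)\ge c\epsilon^{-2}\rho^{-k}$.*

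## 4 Proofs of the main results

### 4.1 Proof of Theorem 2.1 and Proposition 2.2

For the upper bounds, apply Lemma 3.2 with $J=1$ and $\eta=\delta/2$ to the cheapest $(\epsilon,\delta/2)$-detector of Lemma 3.3.

For the lower bounds, set $t=5\epsilon$ and $\varrho=\max\{(C_0\delta)^{1/k},t/c_0\}$. Then $\varrho^k$ is of order $\max\{\delta,\epsilon^k\}$, and $\varrho\le1/4$ for small $\epsilon$ and $\delta$. By Lemma 3.5, every $m$ allowed in Lemma 3.4 gives $n_L\ge cm^k\epsilon^{-2}\varrho^{-k}$.

For $L\ge2$, take
$$m=\big\lfloor\min\{(c_0/t)^{\alpha/k},(c_0\varrho/t)^{1/2}\}\big\rfloor\ge1 .$$
This yields
$$n_L\ge c\epsilon^{-2}\min\{\epsilon^{-\alpha}\varrho^{-k},(\epsilon\varrho)^{-k/2}\}\ge cN_{\rm deep}.$$
For $L=1$, take $m=\lfloor(c_0\varrho/t)^{\alpha/k}\rfloor\ge1$. This yields $n_1\ge c\epsilon^{-2-\alpha}\varrho^{\alpha-k}\ge cN_{\rm shallow}$, since $1-\alpha/k=(k+1)/(k+3)$. ∎

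### 4.2 Proof of Theorem 2.3

In logarithmic coordinates, the curve $N_{\rm deep}(\epsilon,\delta)=n$ is piecewise linear. Its corners are
$$(\epsilon_0,1),\qquad(\epsilon_1,\epsilon_1^{k-2\alpha}),\qquad(\epsilon_2,\epsilon_2^k),$$
where $\epsilon_0=n^{-1/(2+\alpha)}$, $\epsilon_1=n^{-1/(k+2-\alpha)}$ and $\epsilon_2=n^{-1/(k+2)}$. Beyond the last corner it is the ray $\epsilon=\epsilon_2$. The curve $N_{\rm shallow}=n$ has only the first and last corners. In both cases, the maximum of $\epsilon^p\delta$ on the curve is attained at a corner and equals $n^{-pr}$.

*Lower bound.* Multiply both coordinates of the maximizing corner by a small constant. The resulting pair satisfies $n<n_L(\epsilon,\delta)$ by Section 4.1. Hence every estimator has a worst-case $p$-th moment of at least $\epsilon^p\delta\ge cn^{-pr}$.

*Upper bound.* Let $A=2p$. Apply Lemma 3.2 with $\eta=n^{-A}$ to the cheapest detectors for all $O(\log^2n)$ dyadic pairs in $[n^{-A},1/2]^2$. On the good event, $\gamma(|\hat f-f^*|>\epsilon)<\delta$ holds for all these pairs with $N(\epsilon,\delta)\le n':=n/(C\log^Cn)$, where $N$ is $N_{\rm deep}$ or $N_{\rm shallow}$.

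Define the corners with $n'$ in place of $n$. Errors below $2\epsilon_0$ contribute at most $C(n')^{-pr}$ to the $p$-th moment. So does each of the $O(\log n)$ dyadic error levels between $\epsilon_0$ and $2\epsilon_2$. Larger errors and the bad event have total probability $O(n^{-A})$. Since $|\hat f-f^*|\le2\|x\|_\infty$, they contribute $O(n^{-p})$ by the Cauchy–Schwarz inequality.

Finally, the middle term in $r$ is below the first exactly when $p>2+\alpha=4-6/(d+2)$. It is below the third exactly when $p<k+4=d+3$. ∎

### 4.3 Proof of Theorem 2.4

The upper bound follows from Lemmas 3.2 and 3.3(a).

For the lower bound, choose $c_1>0$ such that $\mathbb P(G\ge1,G'\le0)\ge5c_1$ for all jointly Gaussian standard variables $G,G'$ with correlation in $[-1/2,1/2]$. Put
$$K=\lfloor\log_2(c_1/\delta)\rfloor,\qquad M=\lfloor(7K^2\epsilon)^{-2}\rfloor .$$
The assumptions ensure that $K\ge1$, that $M$ is larger than any prescribed constant, and that $K+M\le d$.

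Let $x'=(x_{K+1},\dots,x_{K+M})$ and $S=\sum_{i\le K}(-x_i)_+$. A random choice gives a set $\Omega\subset\{\pm1\}^M$ with $\log|\Omega|\ge cM$ and $|\omega\cdot\omega'|\le M/2$ for distinct elements. For $\omega\in\Omega$, define
$$f_\omega(x)=\frac1{3K^2}\Big(\frac{\omega\cdot x'}M-KS\Big)_+ .$$
The expression in brackets lies in $(2+K^2)\mathcal F_1$, so $f_\omega\in\mathcal F_2$. Since $f_\omega\ge0$, it also lies in $\mathcal F_L$.

*Separation.* The event $S=0$ has probability $2^{-K}$ and is independent of $x'$. On it, $f_\omega=a(\omega\cdot x'/\sqrt M)_+$, where $a=(3K^2\sqrt M)^{-1}$ satisfies $2\epsilon<a\le C\epsilon$. Therefore
$$\gamma(|f_\omega-f_{\omega'}|>2\epsilon)\ge5\delta\qquad\text{for }\omega\ne\omega'.$$
By Markov's inequality, an $(\epsilon,\delta)$-accurate estimator satisfies $\gamma(|\hat f-f_\omega|>\epsilon)\le2\delta$ with probability at least $1/2$. In that case it identifies $\omega$.

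*Information.* We have $(u-v)_+^2\le u^2\exp(u-v)$ for $v\ge0$, and $\mathbb E\exp(-KS)\le2^{-K}(1+1/K)^K$. These give $\|f_\omega\|_{L_2(\gamma)}^2\le C\epsilon^2\delta$. The Kullback–Leibler divergence between the sample laws under $f_\omega$ and under $0$ is thus at most $Cn\epsilon^2\delta$. Fano's inequality now forces $n\epsilon^2\delta\ge cM$. ∎

## 5 Conclusion

For entrywise $\ell_1$-constrained ReLU networks, a second hidden layer leaves the mean-squared-error exponent unchanged but makes reliable prediction polynomially more expensive. Further layers do not change the exponents.

We have not determined the logarithmic factors or the transition between fixed and high dimensions. Our estimator searches a large family of statistics and is not computationally efficient. Whether $\ell_1$-constrained least squares attains the same tail bounds remains open.

## A Further technical results

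Let $\mu$ be the uniform probability measure on the sphere $\mathbb S^k\subset\mathbb R^d$. For functions on the sphere, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ refer to $\mu$. The cosine transform of a measure $\nu$ is
$$T\nu(\theta)=\int|w\cdot\theta|\,d\nu(w),$$
and $Tg$ means $T(g\mu)$. The first four lemmas are known.

**Lemma A.1 (Median of means; Lugosi & Mendelson, 2019).** *Given $n$ independent copies of $Y$ and a number $s\ge1$, one can estimate $\mathbb EY$ to within $C\sqrt{s\,\mathbb EY^2/n}$ with probability at least $1-\exp(-s)$, where $C$ is absolute.* (If $s$ is of order $n$ or larger, the estimate $0$ suffices.)

**Lemma A.2 (Approximation of zonoids; Matoušek, 1996; Siegel, 2023, Theorem 1).** *For every probability measure $\nu$ on $\mathbb S^k$ and every $m\in\mathbb N$, there is a probability measure $\nu'$ on at most $m$ points with $\|T\nu-T\nu'\|_\infty\le Cm^{-1/\alpha}$.*

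**Lemma A.3 (Approximate subgradients; Rockafellar, 1970, §23).** *Let $F:\mathbb R^k\to\mathbb R$ be convex, let $t>0$, and put*
$$K_x=\{\xi:F(y)\ge F(x)+\xi\cdot(y-x)-t\text{ for all }y\}.$$
*Then $K_x$ is compact and convex, and*
$$\max_{\xi\in K_x}\xi\cdot u=\inf_{s>0}\frac{F(x+su)-F(x)+t}s .$$

**Lemma A.4 (Harmonic analysis on the sphere).**

*(i) (Bach, 2017, Appendix D.) The operator $T$ multiplies spherical harmonics of degree $j$ by a number $\tau_j$. It vanishes for odd $j$, and $|\tau_j|\asymp(1+j)^{-(k+3)/2}$ for even $j$.*

*(ii) (Dai & Xu, 2013, §2.6.) Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. For $\lambda\in\mathbb N$, let $P_\lambda$ multiply degree $j$ by $\vartheta(j/\lambda)$. Its kernel is bounded in absolute value by $C\lambda^k(1+\lambda\|\theta-\theta'\|_2)^{-k-2}$.*

*(iii) (Busemann, 1953; Rubin, 2019.) Let $\mathcal Rg(w)$ be the average of $g$ over $\mathbb S^k\cap w^\perp$. Then $\|\mathcal Rg\|_{k+1}\le C\|g\|_{(k+1)/k}$.*

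The last lemma is proved in Section B.2. The proof uses the chaining method for convex hulls (Carl et al., 1999). It also uses the fact that norm constraints on successive layers create a sparse quasi-norm, which Zhang & Wang (2022) exploit for parallel networks.

**Lemma A.5 (Entropy).** *Let $d\ge3$, $q\ge2$ and $0<u\le1$. The logarithm of the $u$-covering number of $\mathcal F_L$ in $L_q(\gamma)$ is at most $Cu^{-a}(q\log(d/u))^C$. This holds with $a=\alpha$. It also holds with $a=2$ and $C$ depending only on $L$.*

## B Proofs

### B.1 Proof of Lemma 3.2

The variable $y\varphi(x)$ has mean $\langle f^*,\varphi\rangle_\gamma$ and second moment at most $C\|\varphi\|_*^2$. For $\varphi\in\mathcal T_j$, use Lemma A.1 with
$$s_j=\log(3J|\mathcal T_j|/\eta)\le\log(3|\mathcal T_j|)\log(3J/\eta).$$
With probability at least $1-\eta$, all estimates are within their tolerances $C\|\varphi\|_*\sqrt{s_j/n}$.

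Fix a sequence that is dense in $\mathcal F_L$ in $L_2(\gamma)$. Let $\hat f$ be its first element that matches all estimates to within twice the tolerances, or zero if there is none. On the good event such an element exists, and
$$\langle\hat f-f^*,\varphi\rangle_\gamma^2\le Cs_j\|\varphi\|_*^2/n\qquad\text{for all }\varphi\in\mathcal T_j .$$
For $n$ as in the statement, Definition 3.1 then rules out $\gamma(|\hat f-f^*|>\epsilon_j)\ge\delta_j$. ∎

### B.2 Proof of Lemma A.5 and Lemma 3.3(a)

In Steps 1 and 2, $\lesssim$ hides powers of $q\log(d/u)$. Let $R\le C\sqrt{q+\log d}$ be the $L_q(\gamma)$-norm of $\|x\|_\infty$. For $s\in\{1/2,1\}$, define
$$\mathrm{hull}_s(\mathcal G)=\Big\{\sum_ic_ig_i:\ g_i\in\mathcal G,\ \sum_i|c_i|^s\le1\Big\},\qquad a_s=\Big(\frac1s-\frac12\Big)^{-1}.$$
Thus $a_{1/2}=2/3$ and $a_1=2$.

**Step 1: hulls preserve entropy bounds.** Suppose that $\mathcal G$ lies in the $L_q$-ball of radius $R$ and satisfies the bound of Lemma A.5 with an exponent $a\ge a_s$. We claim that $\mathrm{hull}_s(\mathcal G)$ does too.

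Let $\pi_0=0$, and let $\pi_j$ map $\mathcal G$ to a minimal $2^{-j}R$-net for $1\le j\le J=\lceil\log_2(2R/u)\rceil$. Up to an error $u/2$, an element of the hull equals $\sum_{j\le J}f_j$, where
$$f_j=\sum_ic_i(\pi_jg_i-\pi_{j-1}g_i).$$
The increments in $f_j$ have norm at most $3R2^{-j}$ and lie in a fixed set of log-cardinality $\lesssim2^{ja}$.

Keep the $m$ terms with the largest coefficients. The other coefficients have $\ell_1$-norm at most $m^{1-1/s}$. Replace their sum by an empirical average of $m$ terms sampled proportionally to $|c_i|$. By symmetrization and Khintchine's inequality, some realization has error at most $C\sqrt qR2^{-j}m^{-1/a_s}$. This is at most $u/(4J)$ for some $m\lesssim(2^{-j}/u)^{a_s}$.

After rounding the coefficients, we obtain a $u$-net of log-cardinality
$$\lesssim\sum_{j\le J}(2^{-j}/u)^{a_s}2^{ja}\lesssim u^{-a}.$$

**Step 2: induction over the layers.** Let $L\ge2$, and rescale so that $\|W^l\|_1\le1$ for $l\ge1$. Then $f=\sum_ic_i(g_i)_+$ with $g_i\in\mathcal F_{L-1}$ and $c_i=W^L_i\|W^{L-1}_{i,\cdot}\|_1$. The Cauchy–Schwarz inequality gives $\sum_i|c_i|^{1/2}\le1$, so
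$$\mathcal F_L\subset\mathrm{hull}_{1/2}\big((\mathcal F_{L-1})_+\big).\tag{1}$$
The ReLU is a contraction and $\alpha\ge4/5>a_{1/2}$. It therefore remains to treat $L=1$.

For $a=2$, apply Step 1 twice to $\mathcal F_1=\mathrm{hull}_1((\mathrm{hull}_1\{x_1,\dots,x_d\})_+)$.

For $a=\alpha$, use $v_+=(|v|+v)/2$ to write $f\in\mathcal F_1$ as $T\nu$ plus a linear function, both with bounded coefficients. Apply Lemma A.2 to the positive and negative parts of $\nu$, and round the parameters. This gives a net of log-cardinality $\lesssim u^{-\alpha}$ with pointwise error $u\|x\|_2$, and hence with $L_q$ error $C\sqrt q\,u$. Rescaling $u$ proves Lemma A.5.

**Step 3: the detector.** Take $q=\lceil\log_2(2/\delta)\rceil$ and an $(\epsilon/8)$-net of $\mathcal F_L-\mathcal F_L$ in $L_q(\gamma)$. For each centre $g$, put $B=\{|g|>\epsilon/2\}$ and $\varphi=\operatorname{sign}(g)1_B$. Here and below, we discard test functions that vanish almost everywhere.

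Suppose that $\gamma(|e|>\epsilon)\ge\delta$, and let $g$ be the centre nearest to $e$. Markov's inequality gives $\gamma(B)\ge\delta-4^{-q}\ge\delta/2$, so $\gamma(B)^{-1/q}\le2$. Hölder's inequality then gives
$$\langle e,\varphi\rangle_\gamma\ge\epsilon\gamma(B)/4,\qquad\|\varphi\|_*^2\le(1+4R^2)\gamma(B).$$
The price is therefore $\lesssim\epsilon^{-a}/(\epsilon^2\delta)$. ∎

### B.3 Proof of Lemma 3.3(b)

We show that $e$ has a large average over some ellipsoid of large volume. Step 3 is an analogue for functions of the volume-sensitive bound on Macbeath regions of Arya et al. (2019), and it rests on the same polarity idea.

**Step 0: reduction to the sphere.** Under $\gamma$, the length and direction of $x$ are independent, and $e$ is positively homogeneous. Hence $\gamma(|e|>\epsilon)\ge\delta$ implies
$$\mu(|e|>t)\ge\delta/2,\qquad t:=\epsilon/(C\sqrt\ell).$$
If $\varphi$ depends only on the direction, then $\langle e,\varphi\rangle_\gamma^2/\|\varphi\|_*^2\ge c\langle e,\varphi\rangle^2/\|\varphi\|_2^2$. We can thus work on the sphere, both here and in Section B.4.

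**Step 1: a convex control function.** Every network in $\mathcal F_L$ is a difference of two convex 1-Lipschitz functions. Indeed, this property holds for the first-layer linear forms. It is preserved by combinations with $\sum|c_i|\le1$, and by the ReLU because $(g-h)_+=\max\{g,h\}-h$. Now use (1).

Project the sphere radially onto the $2d$ faces of $[-1,1]^d$. On one face, say $x_d=1$, the set
$$E=\{x\in[-1,1]^k:|e(x,1)|>t\}$$
has volume $|E|\ge c\delta$. Write $e(\cdot,1)=g-h$ with $g,h$ convex and 2-Lipschitz on $\mathbb R^k$, and set
$$F(x)=g(x)+h(x)+\frac t{2\sqrt k}\|x\|_2 .$$
For $x\in[-1,1]^k$, the set $K_x$ of Lemma A.3 lies in the ball of radius 5. It contains the ball of radius $t/(2\sqrt k)$ around any subgradient of $g+h$ at $x$.

By John's theorem, there are a point $\xi_x$ and a centred ellipsoid $\mathcal E_x$ with
$$\xi_x+\mathcal E_x\subset K_x\subset\xi_x+k\mathcal E_x .$$
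Define $A_x=\frac t{4k}\mathcal E_x^\circ$, where $\circ$ denotes the polar. The semi-axes of $A_x$ lie between $ct$ and $C$, and $|A_x||\mathcal E_x|=ct^k$.

**Step 2: $e$ has a large average on $x+A_x$.** Let $u\in A_x$, let $\xi$ be a subgradient of $F$ at $x$, and put $G(s)=F(x+su)-F(x)-s\xi\cdot u$. This function is convex and nonnegative, and $G(0)=0$. By Lemma A.3,
$$\min\{t,G(1)\}\le\inf_{s>0}\frac{G(s)+t}s=\max_{\zeta\in K_x}(\zeta-\xi)\cdot u\le\frac t2 .$$
Thus $G(1)\le t/2$. Adding the same inequality for $-u$ shows that the second difference of $F$ is at most $t$. The second differences of the three convex summands of $F$ are nonnegative, so
$$|e(x+u,1)+e(x-u,1)-2e(x,1)|\le t .$$
For $x\in E$, the average of $e(\cdot,1)$ over $x+A_x$ therefore exceeds $t/2$ in absolute value.

**Step 3: some $A_x$ is large.** Let $v=\sup_{x\in E}|A_x|$ and $S_\xi=\{y\in[-1,1]^k:\xi\in K_y\}$. If $\zeta\in K_x$ and $\xi\in K_y$, adding the two defining inequalities gives $(\zeta-\xi)\cdot(y-x)\le2t$.

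If $\xi\in\xi_x+\frac12\mathcal E_x$, then $K_x-\xi$ contains $\frac12\mathcal E_x$. For such $\xi$ we obtain
$$S_\xi\subset x+4t\mathcal E_x^\circ=x+16kA_x .$$
Now consider the measurable set
$$Z=\{(x,\xi):x\in E,\ \xi\in K_x,\ |S_\xi|\le(16k)^kv\}.$$
For fixed $x\in E$, its section contains $\xi_x+\frac12\mathcal E_x$ and so has volume at least $ct^k/v$. For fixed $\xi$, its section has volume at most $Cv$ and is empty when $\|\xi\|_2>5$. Fubini's theorem gives $|E|t^k/v\le Cv$. Together with the bound on the semi-axes, this yields
$$v\ge c\max\{\sqrt{\delta t^k},\,t^k\}.$$

**Step 4: the detector.** Choose $x\in E$ with $|A_x|\ge v/2$. Write $x+A_x$ as the image of the unit ball under an affine map, and round the coefficients of this map to multiples of $c't$. For small $c'$, the new ellipsoid $B$ has volume at least $v/4$. By Lipschitz continuity, the average of $e(\cdot,1)$ over $B$ is at least $t/4$ in absolute value.

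Over all faces, there are at most $Ct^{-C}$ possible ellipsoids $B$, and they lie in a fixed bounded region. A change of variables gives a function $\varphi_B$ on the sphere with
$$\langle e,\varphi_B\rangle=\int_Be(y,1)\,dy,\qquad\|\varphi_B\|_2^2\le C|B| .$$
These functions form a detector of price $\lesssim1/(t^2v)$, which Step 3 bounds as claimed. ∎

### B.4 Proof of Lemma 3.3(c)

At a fixed frequency, each neuron is concentrated near a great subsphere. We treat separately the neurons that meet much of the error set and those that meet little of it.

**Step 1: reduction to one frequency.** On the sphere, $e$ equals $T\nu$ plus a linear function, where $\nu$ is an even signed measure of total variation at most one. Since $e$ is Lipschitz, Lemma A.4(ii) gives $\|e-P_\lambda e\|_\infty\le C/\lambda$.

Put $\Delta_\lambda=P_{2\lambda}-P_\lambda$. Up to a uniform error $t/2$, the function $e$ is a sum of $J\le C\ell$ pieces, namely $P_1e$ and the $\Delta_\lambda e$ for dyadic $1\le\lambda\le C/t$. By Step 0 of Section B.3, one piece exceeds $t/(2J)$ in absolute value on a set $E$ of measure exactly $\delta/(2J)$.

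We rename these two numbers $t$ and $\delta$. They still satisfy $\delta\ge t^k$. Set
$$D_0=(\delta^{1/k}/t)^\alpha\ge1,\qquad D=\lceil C_1\ell^2D_0\rceil,\qquad s=D^{-1/k}.$$
The large constant $C_1$ is chosen last, and the other constants in Steps 2–6 do not depend on it. It suffices to construct a family with $\log|\mathcal T|\lesssim D$ that always contains a $\varphi$ with
$$\langle e,\varphi\rangle^2\ge ct^2\delta\|\varphi\|_2^2>0 .\tag{2}$$

We will repeatedly sample $D$ points. Each sampled point, and the scalar $G$ in Step 6, is rounded to a fixed net of mesh $\exp(-C\ell)/C_1$ before it is used. All kernels below have Lipschitz constants at most $C\lambda^C$. Rounding therefore changes the sample averages by an arbitrarily small fraction of $\min\{s,t\}$, and the displayed inequalities leave room for this. For the same reason, a uniform bound on a subset of the sphere needs checking at only $\exp(C\ell+C\log C_1)$ of its points.

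**Step 2: an averaging device.** Let $U$ be an operator on $L_2(\mu)$ of norm at most $C$, with $Ue(\theta)=\langle e,U_\theta\rangle$. Suppose that a set $E'$ satisfies
$$|Ue|\ge t/2\text{ on }E',\qquad\mu(E')\ge\delta/2,\qquad\int_{E'}\|U_\theta\|_2^2\,d\mu(\theta)\le CD .\tag{3}$$
Draw $\theta_1,\dots,\theta_D$ uniformly from $E'$, and set
$$\varphi=\frac1D\sum_i\operatorname{sign}(Ue(\theta_i))\,U_{\theta_i}.$$
Before rounding, the mean of $\varphi$ is $U^*(\operatorname{sign}(Ue)1_{E'})/\mu(E')$, whose squared norm is at most $C/\delta$. By (3), its variance is also at most $C/\delta$. Some realization thus has $\|\varphi\|_2^2\le C/\delta$ and $\langle e,\varphi\rangle\ge t/4$, which gives (2).

This settles the piece $P_1e$. It also settles $\Delta_\lambda e$ when $\delta\lambda^k\le D_0$, because $U=\Delta_\lambda$ has $\|U_\theta\|_2^2\le C\lambda^k$.

We may therefore assume that $\delta\lambda^k>D_0$. The definition of $D_0$ then gives $\lambda t\ge D_0^{-(k+1)/(2k)}$. Using $k\ge2$, we obtain
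$$\lambda t\ge\sqrt{C_1}\,\ell\sqrt{s/D},\qquad sD\ge\sqrt D\ge\sqrt{C_1}\,\ell .\tag{4}$$

**Step 3: a representation by slabs.** Let $\Psi=\Delta_\lambda T$. Let $Q$ multiply even degrees $j$ by $\vartheta(j/(4\lambda))/\tau_j$ and odd degrees by zero. Then $g:=Qe=P_{4\lambda}\nu$ satisfies $\|g\|_1\le C$. Since $\Delta_\lambda$ annihilates linear functions, $\Delta_\lambda e=\Psi g$. By Lemma A.4(i), the operator norms satisfy
$$\|Q\|\le C\lambda^{(k+3)/2},\qquad\|\Psi\|\le C\lambda^{-(k+3)/2}.$$

The kernel $\psi(\theta,w)$ of $\Psi$ is obtained by applying $\Delta_\lambda$ to $y\mapsto|w\cdot y|$ and evaluating at $\theta$. That function differs from one of the linear functions $\pm w\cdot y$ by at most $2\|y-\theta\|_2\,1\{\|y-\theta\|_2\ge|w\cdot\theta|\}$. Lemma A.4(ii) therefore gives
$$\psi(\theta,w)^2\le C\lambda^{-2}\kappa(\theta,w),\qquad\kappa(\theta,w):=(1+\lambda|w\cdot\theta|)^{-2}.\tag{5}$$

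Define $a(w)=\delta^{-1}\int_E\kappa(\theta,w)\,d\mu(\theta)$. We claim that
$$\int a^{k+1}\,d\mu\le C\lambda^{-k-1}\delta^{-1}.\tag{6}$$
For $u\le1/10$, let $M_u$ average over caps of radius $3u$. This operator is a contraction on every $L_q(\mu)$, and the kernel of $\mathcal RM_u$ is at least $c/u$ on $\{|w\cdot\theta|\le u\}$. By Lemma A.4(iii), the kernel $1\{|w\cdot\theta|\le u\}$ thus has norm at most $Cu$ from $L_{(k+1)/k}$ to $L_{k+1}$. The same bound is trivial for $u>1/10$. Since $\kappa\le4\sum_{j\ge0}4^{-j}1\{|w\cdot\theta|\le2^j/\lambda\}$, we get $\|a\|_{k+1}\le C\lambda^{-1}\delta^{-1/(k+1)}$, which is (6).

**Step 4: heavy and light directions.** Draw $D$ points $\theta_i$ uniformly from $E$, and put $\tilde a=D^{-1}\sum_i\kappa(\theta_i,\cdot)$. By Bernstein's inequality, a deviation of $(a(w)+s)/8$ at a fixed $w$ has probability at most $2\exp(-csD)$. By (4) and a union bound, some realization satisfies $|\tilde a-a|\le(a+s)/4$ everywhere.

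Let $H=\{\tilde a>2s\}$. Then $a\ge s$ on $H$, and $a\le3s$ off $H$. The operators $U=\Psi1_HQ$ and $U'=\Psi1_{H^c}Q$ have norm at most $C$, and $\Delta_\lambda e=Ue+U'e$. One of the two terms is at least $t/2$ in absolute value on a set $E'\subset E$ with $\mu(E')\ge\delta/2$.

**Step 5: the heavy term.** Suppose that this term is $Ue$. Here $U_\theta=Q(1_H\psi(\theta,\cdot))$. By (5) and (6),
$$\int_E\|U_\theta\|_2^2\,d\mu\le C\lambda^{k+1}\delta\int_Ha\,d\mu\le C\lambda^{k+1}\delta s^{-k}\int a^{k+1}\,d\mu\le CD .$$
So (3) holds, and Step 2 applies.

**Step 6: the light term.** Suppose instead that the term is $h:=U'e$. Put
$$b(\theta)=\int_{H^c}\kappa(\theta,w)|g(w)|\,d\mu(w).$$
Then $\int_Eb\,d\mu\le3s\delta\|g\|_1$. Hence there is a constant $C_2\ge1$ such that $b\le C_2s$ on a set $E''\subset E'$ of measure at least $\delta/4$.

Let $G=\int_{H^c}|g|\,d\mu\le C$. Draw $w_1,\dots,w_D$ from the density $|g|1_{H^c}/G$, and set
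$$\tilde h=\frac GD\sum_i\operatorname{sign}(g(w_i))\,\psi(\cdot,w_i),\qquad\tilde b=\frac GD\sum_i\kappa(\cdot,w_i).$$
Where $b\le3C_2s$, inequality (5) bounds the variance of $\tilde h$ by $Cs/(\lambda^2D)$ and its summands by $C/(\lambda D)$. By (4), Bernstein's exponent for a deviation $t/16$ is at least
$$c\min\{\lambda^2t^2D/s,\ \lambda tD\}\ge c\sqrt{C_1}\,\ell .$$
We treat $\tilde b$ as we treated $\tilde a$. For large $C_1$, some realization therefore satisfies
$$|\tilde b-b|\le(b+s)/4\text{ everywhere},\qquad|\tilde h-h|\le t/8\text{ on }\{b\le3C_2s\}.$$

The set $B=\{\tilde b\le2C_2s,\ |\tilde h|\ge t/4\}$ contains $E''$. On $B$ we have $b\le3C_2s$, and hence $h\operatorname{sign}(\tilde h)\ge t/8$. The function $\varphi=(U')^*(\operatorname{sign}(\tilde h)1_B)$ thus satisfies
$$\langle e,\varphi\rangle\ge t\mu(B)/8,\qquad\|\varphi\|_2^2\le C\mu(B).$$
This gives (2).

**Step 7: counting.** In every case, $\varphi$ is determined by $\lambda$, at most $2D$ rounded points, $D$ signs and one rounded scalar. The family of all such functions does not depend on $e$, and it has $\log|\mathcal T|\lesssim D$. Its price is $\lesssim D_0/(t^2\delta)$, as claimed. ∎

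### B.5 Proof of Lemma 3.4

For $\omega\in\{0,1\}^{m^k}$, define
$$b_\omega(x)=|x_d|\sum_{i\in\{1,\dots,m\}^k}\omega_i\,\beta(mz-i),$$
with $b_\omega=0$ when $x_d=0$. This function is even and smooth on the sphere, and its derivatives of order $j$ are bounded by $C_jm^j$. By interpolation, its Sobolev norm of order $(k+3)/2=k/\alpha$ is at most $Cm^{k/\alpha}$.

By Lemma A.4(i), $b_\omega=Tg$ with $\|g\|_1\le\|g\|_2\le Cm^{k/\alpha}$. For unit vectors $w$, we have $|w\cdot x|\in2\sqrt d\,\mathcal F_1$. Since $\overline{\mathcal F}_1$ is closed, convex and symmetric,
$$b_\omega\in Cm^{k/\alpha}\,\overline{\mathcal F}_1.\tag{7}$$

**(a)** Let $\Lambda(u)=\operatorname{dist}(u,m^{-1}\mathbb Z)$ on $[0,2]$, and let $\Lambda=0$ elsewhere. This sawtooth equals $\sum_{l=0}^{4m}a_l|u-l/(2m)|$, where each $a_l$ is half a jump in slope, so that $|a_l|\le1$. Therefore
$$\Gamma(x):=\sum_{j=1}^k\sum_{l=0}^{4m}a_l\Big|x_j-\frac l{2m}x_d\Big|=|x_d|\sum_{j=1}^k\Lambda(z_j)$$
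belongs to $Cm\mathcal F_1$. With $\rho=\varrho/m$, define
$$f_\omega=\Big(t\,b_\omega-\frac t\rho\,\Gamma\Big)_+ .$$
By (7), the argument lies in $C(tm^{k/\alpha}+tm^2/\varrho)\overline{\mathcal F}_1$, which is contained in $\overline{\mathcal F}_1$ for small $c_0$. So $f_\omega\in\overline{\mathcal F}_2$, with one neuron in the second hidden layer. As in Golestaneh et al. (2025), a nonnegative function passes unchanged through further layers, and hence $f_\omega\in\overline{\mathcal F}_L$.

On the cell $\|mz-i\|_\infty\le1/2$, we have $\Gamma=|x_d|\,\|z-i/m\|_1$. If $\|z-i/m\|_1\le\rho\le1/(4m)$, then $b_\omega=\omega_i|x_d|$. Everywhere else, the argument of the ReLU is nonpositive. Thus
$$f_\omega(x)=t|x_d|\sum_i\omega_i\Big(1-\frac{\|z-i/m\|_1}\rho\Big)_+,$$
which is the required array.

**(b)** Replacing $x_d$ by $\varrho x_d$ preserves $\overline{\mathcal F}_1$, because it only shrinks entries of $W^0$. By (7), the functions $(t/\varrho)\,b_\omega(x_1,\dots,x_k,\varrho x_d)$ lie in $\overline{\mathcal F}_1$ for small $c_0$. They form an array with profile $\beta$ and width $\varrho/m$. ∎

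### B.6 Proof of Lemma 3.5

First, an estimator that is $(\epsilon,\delta)$-accurate on a class of networks remains so on its closure. Indeed, if $f_j\to f$ uniformly on the sphere, then the sample laws converge in total variation and $f_j\to f$ pointwise. Fatou's lemma then applies to the event $|\hat f(x)-f(x)|>\epsilon$.

We now use Assouad's argument. Under $\gamma$, the pair $(z,x_d)$ has density
$$(2\pi)^{-d/2}|x_d|^k\exp\big(-x_d^2(1+\|z\|_2^2)/2\big).$$
Each bump of the array therefore has squared $L_2(\gamma)$-norm at most $C\epsilon^2\rho^k$. The $i$-th bump exceeds $2\epsilon$ on the set
$$B_i=\{|x_d|\ge1,\ \chi((z-z_i)/\rho)\ge1/2\},$$
and these disjoint sets satisfy $\gamma(B_i)\ge c\rho^k$.

Suppose that $n\le c'\epsilon^{-2}\rho^{-k}$ with $c'$ small. If $\omega$ and $\omega'$ differ only in coordinate $i$, the two sample laws have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

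For $x\in B_i$, no number is within $\epsilon$ of both $f_\omega(x)$ and $f_{\omega'}(x)$. Averaged over $\omega$, the failure probability at such an $x$ is thus at least $1/4$. The overall failure probability is at least $cM\rho^k/4$, which exceeds $\delta$ when $C_0$ is large. ∎
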